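# Iterated dominance in the uniform price auction with quantity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform price auction among quantity-constrained bidders often has several low price equilibria, which differ in who accepts the residual supply. We show that iterated weak dominance decides among them. Suppose that supply, values and quantity constraints are common knowledge, each bidder chooses one bid from a finite set of prices below her value, and ties are broken by a fixed priority. Then, for generic values and any number of bidders, every order of elimination leaves the same single outcome. As the bid increment vanishes, this outcome converges to one found by a short procedure that descends from the competitive price. For generic values, the limit is also the only outcome approximated by some equilibrium of every nearby finite auction. Nearby auctions may have small payoff changes, slight independent private information and any tie-breaking rule.

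Keywords: dominance solvability, equilibrium selection, capacity constraint, low price equilibrium, robustness

JEL Classification: C72; D44; D82

## 1 Introduction

This paper asks which bidder gives way in a uniform price auction with quantity constraints. The model is that of Yoon (2024). A known supply is sold to bidders who have constant marginal values up to given quantities. Each bidder names one price for her whole quantity, and all winners pay the lowest winning bid. In a low price equilibrium, one bidder bids low and accepts the residual supply, while the other winners are served in full at her bid. Everyone would like someone else to take this role, so there are often several equilibria with very different prices. In the procurement version, a standard model of electricity markets, the multiplicity has been known since von der Fehr and Harbord (1993).

Yoon proposes an outcome by a procedure that moves upward from a price of zero, and supports it with an ascending auction. This does not settle the question. The strategies prescribed in the ascending auction need not be dominant (Example 1), and the outcome of the procedure need not be a Nash equilibrium outcome (Example 2).

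We show that a dominance argument does select an outcome, and that it works in the sealed-bid auction itself. Assume complete information, finitely many bids below each bidder's value, priority tie-breaking and generic values. Then iterated elimination of weakly dominated bids leaves one outcome, regardless of the order of elimination. The single-bid rule drives this result. A bidder who lowers her bid either changes nothing, sets the price, or loses everything. One sweep of eliminations therefore turns the auction into a stopping game of perfect information, and a second sweep solves that game.

For generic values and a small bid increment, we compute the solution by a procedure that starts at the competitive price and moves downward. The resulting allocation is the same for every priority order and for pro rata rationing. Under priority tie-breaking, it is efficient whenever some pure equilibrium is efficient. On the other hand, an increase in one bidder's value can make the price collapse to zero.

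Since the eliminations turn on gains of a single bid increment, one may suspect that the prediction is fragile. We show that, for generic values, every finite auction close to the model has an equilibrium close to the selected outcome, and that no other outcome has this property. Private information is allowed if it is independent across bidders. The admissible size of the perturbation does not shrink with the bid increment.

Fabra *et al.* (2006) and de Frutos and Fabra (2012) characterize equilibria of related procurement auctions. Caragiannis *et al.* (2025) prove that a pure equilibrium exists, and bound equilibrium prices, with many asymmetric bidders and discrete bids. The closest work on selection is Boom (2008), who finds that with two sellers risk dominance makes the larger one give way. Grimm *et al.* (2003) and Riedel and Wolfstetter (2006) obtain unique low price outcomes in open ascending auctions, where bidders observe one another. To our knowledge, dominance solvability of the sealed-bid auction has not been established before.

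Several of our tools are familiar. Unraveling a war of attrition from its deadline appears in Ghemawat and Nalebuff (1985) and Bilodeau and Slivinski (1996). The link between backward induction and iterated dominance appears in Moulin (1979), and our order independence lemma is a version of a result of Marx and Swinkels (1997). Robustness follows the ideas of Kohlberg and Mertens (1986) and of Takahashi and Tercieux (2020), who show that backward induction gives the unique robust outcome of a generic game of perfect information. Their results concern a fixed finite game, whereas we need an argument that is uniform in the bid increment.

Section 2 illustrates the elimination with two bidders. Section 3 contains the general results, and Section 4 concludes. The remaining proofs are in the Appendix.

## 2 The two-bidder case

Let $m$ units be sold to two bidders with values $v_1>v_2$ and quantity constraints $q_1,q_2<m$, where $e=q_1+q_2-m>0$. Each bids a multiple of $\epsilon$ below her value, and bidder 1 wins ties. The price is the lower bid. The higher bidder gets her whole quantity, and the lower bidder gets $e$ units less than hers.

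Let $t>0$ be bidder 2's highest bid, and call a bid of bidder 1 high if it beats every bid of bidder 2. For bidder 1, a high bid and the bid $t-\epsilon$ differ only when bidder 2 bids $t$. They then yield $q_1(v_1-t)$ and $(q_1-e)(v_1-t+\epsilon)$, respectively. Since $v_1-t>v_1-v_2$, the high bid is better for small $\epsilon$, and we delete bidder 1's bid $t-\epsilon$.

Now the bids $t$ and $t-\epsilon$ always bring bidder 2 the same quantity, and the latter is sometimes cheaper. We delete her bid $t$ and repeat the argument. In the end bidder 2 bids zero. Thus the bidder with the lower value gives way, whatever the relative sizes of $q_1$ and $q_2$.

**Example 1.** Let $m=4$, $(q_1,q_2)=(3,2)$ and $(v_1,v_2)=(5,4)$. Elimination gives the allocation $(3,1)$ at price zero. In Yoon (2024) the bidder with the lower ratio $v_i/q_i$ gives way, so the allocation is $(2,2)$. His ascending auction prescribes exit at the clock prices $5/3$ and $2$, but charges zero whoever exits first. Bidder 1 earns 10 by following the prescription and 15 by staying past 2. Hence the prescribed strategy is not dominant.

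## 3 The main characterization

There are $m$ units and $n$ bidders with values $v_1>\cdots>v_n>0$. Put $v_{n+1}=0$. The quantity constraints satisfy $0<q_i\le m$ and $\sum_i q_i>m$. (A constraint above $m$ can be replaced by $m$.) These data are common knowledge. We write $q(J)=\sum_{j\in J}q_j$.

Bidder $i$ chooses $b_i$ from a nonempty finite set $A_i\subset[0,v_i)$. In the *$\epsilon$-grid auction*, $A_i$ consists of all multiples of $\epsilon$ in this interval. The price is the lowest winning bid,
$$P(b)=\max_{J:\,q(J)\ge m}\ \min_{j\in J}b_j .$$
Bidders above the price are served in full, bidders below it get nothing, and bidders at the price are served in a fixed order of priority. An *outcome* $(x,p)$ consists of an allocation and a price, and gives bidder $i$ the payoff $x_i(v_i-p)$. The following condition rules out accidental indifference.

**(N)** If two outcomes of the auction give a bidder the same positive payoff, they give her the same quantity.

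For given bid sets, (N) excludes finitely many values of each $v_i$. For given values, it excludes countably many grid sizes $\epsilon$.

A bid is *very weakly dominated* if another remaining bid of the same bidder is at least as good against all remaining bids of the others. It is *weakly dominated* if that other bid is also sometimes better. The auction is *dominance solvable with solution $o$* if every way of deleting weakly dominated bids, continued until none is left, ends with a game in which all bid profiles yield $o$.

**Lemma 1.** *Under (N), if a bidder changes her bid and her payoff stays the same, then the outcome stays the same.*

**Lemma 2.** *Suppose that (N) holds and that some sequence of deletions of very weakly dominated bids, one at a time, leaves only profiles that yield $o$. Then the auction is dominance solvable with solution $o$.*

Both lemmas are proved in the Appendix.

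### *3.1 Dominance solvability*

A *position* is a pair consisting of a bidder, called its owner, and one of her bids. Rank positions by bid and then by priority, and denote this strict order by $\succ$. Let $\bar s_i$ be bidder $i$'s top position. In any bid profile, the lowest position that wins a positive quantity is called *marginal*.

For a position $s$ of bidder $i$, let $o(s)$ be the outcome when she plays $s$ and all others play their top positions. Call $s$ *decisive* if it is marginal in this profile. Equivalently, $0<r(s)\le q_i$, where
$$r(s)=m-q(\{j\ne i:\bar s_j\succ s\}).$$
List the decisive positions as $s_1\succ\cdots\succ s_K$. The first is the marginal position when everyone plays her top position, and it is the only decisive top position.

We *scan* this list while keeping an incumbent. Set $a_1=s_1$. For $l=2,\ldots,K$, set $a_l=s_l$ if the owner of $s_l$ strictly prefers $o(s_l)$ to $o(a_{l-1})$, and set $a_l=a_{l-1}$ otherwise.

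**Proposition 1.** *The outcome $o(a_K)$ is a pure Nash equilibrium outcome. Under (N), the auction is dominance solvable with solution $o(a_K)$.*

Proof: We delete very weakly dominated positions in two sweeps. Neither uses (N).

*The upward sweep.* We delete, from the bottom up, every position that is neither decisive nor top. Let $s$ be the lowest such position remaining, and let $i$ be its owner. We claim that $s$ is not marginal in any remaining profile.

If $r(s)>q_i$, the bidders at or above $s$ never cover the supply, and the claim holds. Suppose that $r(s)\le0$ and that $s$ is marginal. The bidders above $s$ demand less than $m$, so some $j\ne i$ with $\bar s_j\succ s$ plays a position $s'\prec s$. This position has survived and is not top, so it is decisive. Since $r(s')>0$, bidder $j$ wins a positive quantity whatever the others bid. This contradicts the marginality of $s$.

Thus, at $s$, bidder $i$ either gets nothing or ranks above the marginal position. In the latter case, moving to $\bar s_i$ changes nothing. Payoffs are never negative, so $\bar s_i$ very weakly dominates $s$.

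After this sweep every profile contains a decisive position, because the owner of $s_1$ has no other kind left. Let $s$ be the lowest decisive position played. Anyone below $s$ must be playing her top position. Hence the other bidders who play above $s$ are exactly those who can, and

$$\text{the outcome is } o(s), \text{ where } s \text{ is the lowest decisive position played.}\tag{1}$$

*The downward sweep.* We maintain the following property after round $l$. Apart from her positions among $s_{l+1},\ldots,s_K$, each bidder has exactly one position left, called her *standing* position, and $a_l$ is the lowest decisive standing position. For $l=1$ this holds with the top positions standing.

In round $l+1$, the owner of $s_{l+1}$ compares it with her standing position. If another bidder plays one of $s_{l+2},\ldots,s_K$, the two choices give the same outcome by (1). Otherwise all other bidders play their standing positions, and the two choices give $o(s_{l+1})$ and $o(a_l)$. So one choice very weakly dominates the other. Delete her standing position if she strictly prefers $o(s_{l+1})$, and delete $s_{l+1}$ otherwise. The property is preserved.

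After round $K$, one profile remains, and its outcome is $o(a_K)$. Each deleted position is no better against this profile than a position that outlasted it, so the profile is a Nash equilibrium. Lemma 2 completes the proof. *Q.E.D.*

By (1), the game left after the upward sweep can be read as an ascending auction. A clock passes through the positions from below, and the first bidder to exit at a decisive position ends the sale at the *current* clock price. The scan is backward induction in this auction.

### *3.2 An iterative procedure for finding the solution*

We now remove the grid from the description. Let $e_k=q_1+\cdots+q_k-m$, and let $\tau$ be the first $k$ with $e_k>0$. The *competitive outcome* $o^c$ has the efficient allocation and the price $v_\tau$.

For $k\ge\tau$, let $I_k=\{i\le k:q_i>e_k\}$. These are the bidders without whom the first $k$ bidders cannot cover the supply. Note that $I_{k+1}\subseteq I_k\subseteq\{1,\ldots,\tau\}$. For $i\in I_k$, let $o_{i,k}$ be the outcome in which *$i$ gives way at the price $v_{k+1}$*: she gets $q_i-e_k$, every other $j\le k$ gets $q_j$, and the rest get nothing. We call $o^c$ and the outcomes $o_{i,k}$ *candidates*.

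For a candidate $o=(x,p)$, an index $k\in\{\tau,\ldots,n\}$ with $v_k\le p$, and $i\in I_k$, define
$$c_i^k(o)=v_i-\frac{x_i(v_i-p)}{q_i-e_k}.$$
This is the price at which bidder $i$ is indifferent between buying $q_i-e_k$ units and obtaining $o$. Our genericity condition is:

**(G)** For every such $o$ and $k$, the numbers $c_i^k(o)$, $i\in I_k$, differ from one another and from $v_{k+1}$.

For given $m$ and $q$, condition (G) excludes finitely many hyperplanes of value profiles. Indeed, $c_\tau^k(o^c)=v_\tau$ whenever it is defined. Every other threshold has the form $p-\kappa(v_i-p)$, where $\kappa>0$ does not depend on the values and $p$ is the value of another bidder.

The procedure starts with $o^{\tau-1}=o^c$ and runs through $k=\tau,\ldots,n$.

**Step $k$:** Compute $c_i^k(o^{k-1})$ for each $i\in I_k$.

[1] If one of these numbers exceeds $v_{k+1}$, let $h$ be the bidder with the largest, and set $o^k=o_{h,k}$.

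[2] Otherwise, set $o^k=o^{k-1}$.

Denote the final outcome $o^n$ by $o^*=(x^*,p^*)$.

**Proposition 2.** *Suppose that (G) holds. For every sufficiently small $\epsilon$ and every priority order, the outcome $o(a_K)$ of the $\epsilon$-grid auction has the allocation $x^*$ and a price within $\epsilon$ of $p^*$. Moreover, $x^*$ is efficient if and only if that auction has a pure Nash equilibrium with an efficient allocation.*

The proof is in the Appendix. In Example 2 of Yoon (2024), the procedure selects the first of his two equilibria. The next example shows how the role of giving way passes from one bidder to another.

**Example 2.** Let $m=13$, $q=(8,4,2,1,2)$ and $v=(38,22,21,20,16)$. Then $\tau=3$, $I_3=\{1,2,3\}$, $I_4=\{1,2\}$ and $I_5=\{1\}$. In step 3, bidder 3 gives way at 20. In step 4 the thresholds are 14 and 18, so bidder 2 gives way at 16. In step 5 the threshold is $-6$. Hence $p^*=16$ and $x^*=(8,2,2,1,0)$. There is also an equilibrium in which bidder 1 bids zero and the others submit their top bids, but it is eliminated.

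Now raise $v_2$ to 25. The thresholds in step 4 become 14 and 15, so the price stays at 20. The threshold in step 5 is then 2, and bidder 1 gives way. Hence $p^*=0$ and $x^*=(4,4,2,1,2)$. Bidder 2 is no longer willing to give way at a moderate price, so bidder 1 does so at zero.

For these latter values, Yoon's procedure drops bidders 5 and 4 and has bidder 3 give way at 20. This is not an equilibrium outcome: bidder 1 earns $8\cdot18=144$, while a zero bid guarantees her $4\cdot38=152$.

### *3.3 Robustness*

Fix $H>v_1$. A *$\delta$-perturbation* is a finite Bayesian game of the following form. The bidders have independent types $\theta_i$, and type $\theta_i$ chooses a bid from a nonempty finite set $A_i(\theta_i)\subset[0,H]$. The price is $P(b)$. The allocation $x(b,\theta)$ serves bidders above the price in full, gives nothing to those below it, and divides the remaining supply in any feasible way among those at the price. Bidder $i$'s payoff is
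$$x_i(b,\theta)\,(v_i-P(b))+z_i(b,\theta).$$
We require for each $i$ that

(i) $E[\max_b|z_i(b,\theta)|]\le\delta$, and

(ii) with probability at least $1-\delta$, the Hausdorff distance between $A_i(\theta_i)$ and $[0,v_i]$ is at most $\delta$.

This class covers independent private values concentrated near $v$, rare types with very different values or fixed bids, small bidding fees, and a small pay-as-bid component. The bid increment may be arbitrarily small relative to $\delta$.

Call an outcome $o$ *robust* if, for every $\eta>0$, there is $\delta>0$ such that every $\delta$-perturbation has a possibly mixed equilibrium whose outcome is within $\eta$ of $o$ with probability at least $1-\eta$. We need one technical lemma, which is proved in the Appendix.

**Lemma 3.** *Suppose that (G) holds. Every sequence of equilibria of $\delta$-perturbations with $\delta\to0$ has a subsequence whose outcomes converge in probability to a single candidate.*

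**Proposition 3.** *Under (G), the outcome $o^*$ is robust, and no other outcome is robust.*

Proof: Given $\delta$ and $\eta$, take an $\epsilon$-grid auction with $\epsilon<\min\{\delta,\eta\}$ small enough for Proposition 2. Charge a fee in $(0,\delta]$ for each bid deleted in the proof of Proposition 1, with strictly larger fees for earlier deletions. The surviving bids are free. Call this $\delta$-perturbation $\Gamma_0$.

Every deleted bid is now strictly dominated when its turn comes. So $\Gamma_0$ has a unique equilibrium, whose outcome is within $\epsilon$ of $o^*$. It follows that no outcome other than $o^*$ is robust.

To show that $o^*$ is robust, take $\eta$ smaller than $1/3$ and smaller than half the distance between any two candidates. Let $w$ denote the probability that the outcome is within $\eta$ of $o^*$. By Lemma 3, we can choose $\delta$ so that every equilibrium of every $\delta$-perturbation satisfies
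$$w\le\eta\quad\text{or}\quad w\ge1-\eta.\tag{2}$$

Let $\Gamma_1$ be any $\delta$-perturbation. For $\lambda\in[0,1]$, define $\Gamma_\lambda$ as follows. Each bidder privately and independently receives the label 1 with probability $\lambda$, and the label 0 otherwise. With label 0 she has the bids and fees of $\Gamma_0$. With label 1 she has the types and bids of $\Gamma_1$. If all labels are 1, the allocation and payoffs are those of $\Gamma_1$. Otherwise ties are broken as in $\Gamma_0$, and bidders with label 1 have $z_i=0$.

Each $\Gamma_\lambda$ is a $\delta$-perturbation. These games share one space of behavior strategy profiles $\sigma$, and both expected payoffs and $w$ are continuous in $(\sigma,\lambda)$.

Let $\psi:[0,1]\to[0,1]$ be continuous, equal to 0 on $[0,1/3]$ and equal to 1 on $[2/3,1]$. By Kakutani's theorem, there is a pair $(\sigma,\lambda)$ such that $\sigma$ is an equilibrium of $\Gamma_\lambda$ and $\lambda=\psi(w(\sigma,\lambda))$. If $w\le\eta$, then $\lambda=0$. But the equilibrium of $\Gamma_0$ has $w=1$, a contradiction. Hence $w\ge1-\eta$ by (2), so $\lambda=1$, and $\sigma$ is the required equilibrium of $\Gamma_1$. *Q.E.D.*

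A particular perturbation may have other equilibria as well. The proposition says that $o^*$ alone survives all small perturbations.

### *3.4 An extension*

Many auctions ration tied bidders pro rata, that is, in proportion to their quantities. On a fine grid this rule leads to the same solution.

**Proposition 4.** *Suppose that (G) holds and that ties are rationed pro rata. For every sufficiently small $\epsilon$ for which (N) holds, the $\epsilon$-grid auction is dominance solvable. Its solution has the allocation $x^*$ and a price within $\epsilon$ of $p^*$.*

The proof is in the Appendix.

## 4 Conclusion

With complete information, one bid per bidder and generic values, iterated weak dominance determines who gives way in the discrete uniform price auction with bids below values. On a fine grid the outcome is found by working downward from the competitive price, and its limit is the only robust outcome in the sense of Section 3.3.

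Two restrictions deserve further study. Our robustness argument uses the independence of types, and we do not know whether it extends to correlated information. Our elimination argument uses the single-bid rule. With several bids, a bidder can surrender part of her demand without setting the price, and the reduction to a stopping game no longer applies.

## Appendix

**Proof of Lemma 1:** Let $b_i<b_i'$ give bidder $i$ the same payoff against given bids of the others. If the payoff is zero, she wins nothing at $b_i'$, and lowering her bid changes nothing. If it is positive, (N) implies that both bids give her the same quantity and hence the same price $p\le b_i<b_i'$. She is served in full at $b_i'$, and therefore at $b_i$. Raising the bid of a fully served bidder does not change the allocation. This argument applies to both priority and pro rata rationing. *Q.E.D.*

**Proof of Lemma 2:** Let $G$ be a game obtained by restricting the bid sets. Say that $G$ *reduces to* $o$ if successive deletions of very weakly dominated bids leave only profiles that yield $o$. We prove two claims about such a game by induction on its number of bids.

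(A) If $\alpha$ is very weakly dominated in $G$, then $G-\alpha$ reduces to $o$.

(B) If $G$ has no weakly dominated bid, then all its profiles yield $o$.

Both are trivial if all profiles yield $o$. Otherwise, let $\beta$ be the first bid deleted in a reduction, and let $\beta'$ be the bid that dominates it.

For (A), we may assume $\alpha\ne\beta$. If the two are payoff-equivalent bids of one bidder, Lemma 1 shows that $G-\alpha$ and $G-\beta$ differ only in the name of a bid. If they are not, then $\alpha$ remains very weakly dominated in $G-\beta$, since $\beta'$ can replace $\beta$ as the dominating bid if necessary. Symmetrically, $\beta$ remains very weakly dominated in $G-\alpha$. By induction $G-\beta-\alpha$ reduces to $o$, and hence so does $G-\alpha$.

For (B), the bids $\beta$ and $\beta'$ must be payoff-equivalent for their owner, and so they always yield the same outcome by Lemma 1. Thus $G-\beta$ has the same outcomes as $G$ and has no weakly dominated bid. The induction hypothesis applies.

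Deleting several weakly dominated bids at once amounts to a sequence of single very weak deletions, because each is dominated by an undominated bid. So (A) and (B) prove the lemma. *Q.E.D.*

**Proof of Proposition 2:** We first note that
$$c_i^k(o^{k-1})\le v_k\quad\text{for all } i\in I_k.\tag{3}$$
This says that $o^{k-1}$ gives bidder $i$ at least $(q_i-e_k)(v_i-v_k)$, which is clear for $k=\tau$. For $k>\tau$, both cases of step $k-1$ leave her at least $(q_i-e_{k-1})(v_i-v_k)$, which is larger.

For small $\epsilon$ we have $\bar s_1\succ\cdots\succ\bar s_n$. Let *block* $k$ consist of the positions strictly between $\bar s_{k+1}$ and $\bar s_k$, or below $\bar s_n$ if $k=n$. Each $i\le k$ has positions in this block at consecutive grid points. The lowest is within $\epsilon$ of $v_{k+1}$, and the highest is within $2\epsilon$ of $v_k$. These positions have $r(s)=q_i-e_k$. So for $k\ge\tau$, the decisive positions in block $k$ are those of the bidders in $I_k$.

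Say that the incumbent *matches* a candidate if its outcome has the same allocation and a price within $\epsilon$. If $e_{\tau-1}<0$, the only decisive position above block $\tau$ is $\bar s_\tau$. If $e_{\tau-1}=0$, the decisive positions above block $\tau$ are $\bar s_{\tau-1}$ and those of block $\tau-1$. They all give the efficient allocation, so the scan keeps a cheapest one. In either case, the incumbent matches $o^c$ on entering block $\tau$.

Suppose that the incumbent matches $o^{k-1}$ on entering block $k$. Bidder $i\in I_k$ would displace this incumbent exactly at bids below a threshold $c_i^k(o^{k-1})+O(\epsilon)$. In case [2], condition (G) ensures that nobody does so for small $\epsilon$. In case [1], (G) and (3) ensure that $h$ is the first to do so.

Thereafter each position of $h$ displaces her previous one, since it gives the same quantity more cheaply. Another bidder $j\in I_k$, at a bid $t$, faces an incumbent that gives her $q_j$ units at a price of at most $t+\epsilon$. She displaces it only if
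$$e_k(v_j-t)<q_j\epsilon.\tag{4}$$
Here $j<k$, because $k\in I_k$ forces $k=\tau$, and then $h=\tau$ by (3) and (G). Thus $v_j-t\ge v_{k-1}-v_k$, and (4) fails for small $\epsilon$. The incumbent therefore matches $o^k$ on leaving the block. Induction proves the first statement.

If $x^*$ is efficient, Proposition 1 gives an efficient pure equilibrium. Conversely, suppose that one exists. Let $l$ be the first bidder who gets nothing in the efficient allocation, with $l=n+1$ if there is none. Either $l=\tau$, or $l=\tau+1$ and step $\tau$ selects bidder $\tau$. So $o^{l-1}$ is the efficient allocation at the price $v_l$.

The equilibrium price is at least $v_l-\epsilon$, since otherwise bidder $l$ would outbid it. For $k\ge l$, each $i\in I_k$ can guarantee $(q_i-e_k)(v_i-v_{k+1}-\epsilon)$ by bidding the first grid point at or above $v_{k+1}$. Hence $c_i^k(o^{l-1})\le v_{k+1}+O(\epsilon)$. For small $\epsilon$, this implies that case [2] occurs at every step $k\ge l$, so $o^*=o^{l-1}$. *Q.E.D.*

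**Proof of Lemma 3:**

*Step 1: Passing to the limit.* Take a subsequence along which the equilibrium bids and allocation converge jointly in distribution to $(B,X)$. The $B_i$ are independent, and $0\le B_i\le v_i$. Write $P=P(B)$. Since the price function is continuous, $X$ sells $m$ units, serves bidders above $P$ in full and gives nothing to those below it. It suffices to show that $(X,P)$ equals one candidate almost surely. Below we omit the words "almost surely."

Define bidder $i$'s quantity and payoff when she wins all ties:
$$\bar x_i(b)=\min\bigl\{q_i,\ \bigl(m-q(\{j:b_j>b_i\})\bigr)^+\bigr\},\qquad \bar u_i(b)=\bar x_i(b)(v_i-P(b)).$$
Let $U_i(t)=E[\bar u_i(t,B_{-i})]$. The quantity $\bar x_i$ is nondecreasing and right-continuous in $b_i$, and is positive only if $P(b)\le b_i$. It follows that $U_i$ is right-continuous and upper semicontinuous on $[0,v_i]$. It is continuous at $v_i$, because a jump in quantity there occurs at the price $v_i$.

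The equilibrium payoffs converge to $\pi_i=E[X_i(v_i-P)]$. If $t\in[0,v_i]$ is not an atom of any $B_j$, the payoff from deviating to the available bid nearest to $t$ converges to $U_i(t)$. So $U_i\le\pi_i$ at these points, and hence on all of $[0,v_i]$. On the other hand, $X_i\le\bar x_i(B)$ gives $\pi_i\le E[\bar u_i(B)]=E[U_i(B_i)]$. Equality must hold. Therefore the realized payoff is $\bar u_i(B)$, and:

(a) Every point in the support of $B_i$ maximizes $U_i$, with value $\pi_i$.

(b) If $B_i=P<v_i$, bidder $i$ gets the smaller of $q_i$ and the residual $m-q(\{j:B_j>P\})$, which is positive.

*Step 2: No bidder has $B_i<P<v_i$.* Call $i$ *exposed* if this event has positive probability, and suppose that someone is exposed. Choose an exposed $i$ for whom the minimum $s$ of the support of $B_i$ is smallest. Among such bidders, choose one with an atom at $s$ if possible.

Lowering a losing bid does not change the price. So there is $t<v_i$ such that $s<P(s,B_{-i})<t$ with positive probability. This has two consequences. First, the bidders other than $i$ with values above $s$ demand at least $m$. Second, the bid $t$ is strictly better than $s$ with positive probability.

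By (a), the bid $s$ must then be strictly better than $t$ on some event of positive probability that depends only on $B_{-i}$. On this event, $s$ wins a positive quantity and raising the bid to $t$ raises the price. Thus $J=\{j\ne i:B_j>s\}$ satisfies
$$q(J)<m\le q(J)+q_i.$$
By the first consequence, there is $j\ne i$ with $v_j>s$ such that $B_j\le s$ on a subevent $F$ of positive probability. The event $F$ is independent of $B_i$.

Suppose that $B_i$ has no atom at $s$. On $F\cap\{s<B_i<v_j\}$, which has positive probability, we have $B_j\le s<P\le B_i<v_j$. So $j$ is exposed and $\Pr(B_j\le s)>0$, contrary to the choice of $i$.

Suppose instead that $B_i$ has an atom at $s$. On $F\cap\{B_i=s\}$ the price is $s$, and $i$ takes the whole residual by (b). Applying (b) to $j$ shows that $B_j\ne s$. Hence $B_j<s=P<v_j$, again contrary to the choice of $i$.

*Step 3: The form of the outcome.* For $i<\tau$, any bid of at least $v_\tau$ gives $\bar x_i=q_i$. If $P>v_\tau$, then $e_{\tau-1}=0$ and all bidders $i<\tau$ bid above $v_\tau$. Bidder 1 would then gain by bidding $\min\{B_1,v_\tau\}$, contrary to (a). So $P\le v_\tau$. If $P=v_\tau$, Step 2 and (b) show that the outcome is $o^c$.

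Now let $v_{k+1}\le P<v_k$ with $k\ge\tau$. By Step 2, bidders $1,\ldots,k$ all bid at least $P$, so one of them, say $i$, is rationed. By (b), she takes the whole residual and the other $k-1$ bid strictly above $P$. Thus $i\in I_k$ and she gets $q_i-e_k$. We say that she gives way at $P$.

Let $W$ be the set of bidders who get a positive quantity in $o^c$. They cover the supply, and each gets a positive quantity in all the outcomes just described. Hence
$$P=\min_{j\in W}B_j,$$
and the minimizer is unique when $P<v_\tau$.

*Step 4: Payoffs from giving way.* For $i\in W$, put $M_i=\min_{j\in W\setminus\{i\}}B_j$, with $M_i=\infty$ if $W=\{i\}$. For $v_{k+1}\le t<v_k$ and $k\ge\tau$, define
$$\ell_i(t)=(q_i-e_k)(v_i-t),\qquad g_i(t)=E[q_i(v_i-M_i);\,M_i\le t]+\Pr(M_i>t)\,\ell_i(t).$$
By Step 3 and (a), we have $g_i(B_i)=\pi_i$ whenever $B_i<v_\tau$.

Let $T$ be the maximum of the support of $P$. For each $t<T$, every member of $W$ bids above $t$ with positive probability. By independence, when $M_i<T$, some bid of $i$ above $M_i$ produces the price $M_i$. Consequently:

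(c) If $M_i<T$, every bid of at least $M_i$ gives $\bar u_i=q_i(v_i-M_i)$.

Since a bid $t$ always yields at least $\ell_i(t)$, we obtain $g_i(t)\le U_i(t)\le\pi_i$ for $t<T$.

Say that $i\in W$ *approaches* $t\le T$ if $B_i$ has mass in $(t-\eta,t)$ for every $\eta>0$. Such a bidder gives way with positive probability just below $t$. So she belongs to $I_k$, where $v_{k+1}<t\le v_k$. We claim:

(d) Let $t$ be in the support of $P$, with no mass of $P$ immediately above it. If at most one bidder approaches $t$, then $t$ is an isolated atom of $P$ and belongs to $\{v_\tau,\ldots,v_{n+1}\}$.

This is clear for $t=0$. For $t>0$, suppose that nobody other than $i$ approaches $t$. Then $g_i$ is strictly decreasing on some interval $(t-\eta,t)$. So $g_i<\pi_i$ there, and $i$ does not approach $t$ either. Hence $t$ is an isolated atom.

If $t$ were not among the listed values, some $i$ would give way at $t$ with positive probability, and $M_i$ would have no atom at $t$ by Step 3. Then $g_i$ would be strictly decreasing on some $(t-\eta,t]$, contradicting $g_i(t)=\pi_i$. This proves (d).

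*Step 5: The highest price.* Let $D$ be the set of all bidders $j$ with $\Pr(B_j>T)>0$. By independence, $q(D)<m$.

Suppose that $i\in W$, $v_i>T$ and $q(D\cup\{i\})\le m$. The bid $T$ then always gives $\bar x_i=q_i$. By (c), for $s<T$ close to $T$,
$$\pi_i-g_i(s)\ge U_i(T)-g_i(s)\ge\Pr(M_i>s)\,[q_i(v_i-T)-\ell_i(s)]>0.$$
So $i$ does not approach $T$. In particular, no member of $D$ approaches $T$.

Suppose that two bidders $i$ and $j$ approach $T$, labeled so that $v_i>T$, and let $v_{k+1}<T\le v_k$. Then $j\in I_k$ and $D\cup\{i\}\subseteq\{1,\ldots,k\}\setminus\{j\}$. Hence $q(D\cup\{i\})<m$, a contradiction. So (d) applies to $T$.

If $T<v_\tau$, independence and the uniqueness of the minimizer imply that only one member of $W$ has an atom at $T$. If $T=v_\tau$, the outcome at that price is $o^c$. In both cases the outcome on $\{P=T\}$ is a fixed candidate $o=(x,T)$.

*Step 6: There is no other price.* Otherwise, let $t$ be the largest point below $T$ in the support of $P$. Conditioning on $B_i>t$ gives, for each $i\in W$,
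$$\pi_i=E[q_i(v_i-M_i);\,M_i\le t]+\Pr(M_i>t)\,x_i(v_i-T).$$
Hence, for $s\le t$,
$$\pi_i-g_i(s)=E[q_i(v_i-M_i)-\ell_i(s);\,s<M_i\le t]+\Pr(M_i>t)\,[x_i(v_i-T)-\ell_i(s)].\tag{5}$$
Taking $s=t$ shows that $x_i(v_i-T)\ge\ell_i(t)$.

If $i$ approaches $t$, the left side of (5) vanishes along a sequence $s\uparrow t$, while the first term on the right is eventually nonnegative. Therefore
$$\ell_i(t-)\ge x_i(v_i-T)\ge\ell_i(t)\ge\ell_i(t-).$$
This means that $t=c_i^k(o)$, where $v_{k+1}<t\le v_k$. By (G), at most one bidder approaches $t$.

By (d), the point $t$ is then an atom and equals $v_{k'+1}$ for some $k'\ge\tau$ with $v_{k'}\le T$. A bidder $i\in I_{k'}$ who gives way there has $g_i(t)=\pi_i$. Now (5) yields $c_i^{k'}(o)=v_{k'+1}$, contrary to (G). *Q.E.D.*

**Proof of Proposition 4:** Lemmas 1 and 2 remain valid, so it suffices to exhibit one sequence of very weak deletions. Let $\bar b_j$ be the highest grid point below $v_j$, and put $\bar b_{n+1}=-\epsilon$.

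A bidder $i<\tau$ is served in full at every bid above $\bar b_\tau$. Among these bids we keep only the cheapest, $\bar b_\tau+\epsilon$, which becomes her top bid. The profile of top bids now has the allocation of $o^c$ and a price within $\epsilon$ of $v_\tau$.

Call a bid $t$ of bidder $i$ decisive if $\bar b_{k+1}<t<\bar b_k$ and $i\in I_k$ for some $k\ge\tau$. Such a bid keeps the price at or below $t$.

We use one fact about ties. Let $i<k$ and $t\le\bar b_k$. For small $\epsilon$, the bid $t+\epsilon$ is at least as good for $i$ as $t$, unless bidding $t$ makes her the only bidder at the price. This is clear if the price is not $t$, or if she is tied and served in full. Otherwise she gets $Rq_i/Q$, where $R$ is the residual and $Q>\max\{R,q_i\}$ is the tied demand. At $t+\epsilon$ she gets at least $\min\{R,q_i\}$. Both this increase and $v_i-t$ are bounded away from zero, while the price rises by at most $\epsilon$.

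*The upward sweep.* Consider $t=0,\epsilon,\ldots,\bar b_\tau$ in turn, with $\bar b_{k+1}<t\le\bar b_k$. Inductively, all remaining bids below $t$ are decisive or top. So if the price is $t$, bidders $1,\ldots,k$ all bid at least $t$.

If $t=\bar b_k$, bidder $k$ then bids exactly $t$, and the fact about ties lets us delete $t$ for every $i<k$.

If $t<\bar b_k$, a bidder outside $I_k$ cannot be alone at the price $t$. So we delete $t$ for every such bidder $i<k$. If $k\notin I_k$, bidder $k$ can now be at the price $t$ only together with a member of $I_k$. Bidding $t+\epsilon$ then serves her in full at the same price, so we delete $t$ for her too. Only decisive and top bids survive this sweep.

*The downward sweep.* Start with the top bids standing, and descend through the levels $t$ of decisive bids. Let $\bar b_{k+1}<t<\bar b_k$ and $i\in I_k$. If another bidder plays a decisive bid of at most $t$, then $i$'s standing bid serves her in full at the same price as the bid $t$ would produce. Otherwise she compares $(q_i-e_k)(v_i-t)$ with her payoff in the standing profile.

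Delete $t$ for every bidder who does not strictly prefer the former. The comparisons based on (3) and (4) in the proof of Proposition 2 show that at most one bidder is left. Nobody else can now bid $t$, so this bid very weakly dominates her standing bid and replaces it. The same comparisons show that the standing profile matches $o^k$ once the levels between $\bar b_{k+1}$ and $\bar b_k$ have been passed. The final profile therefore matches $o^*$. *Q.E.D.*
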